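\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\ipdl}{\ensuremath{\mathrm{PDL}^{\cap}}}
\newcommand{\mupdl}{\ensuremath{\mu\mathrm{PDL}^{\cap}}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\lVert #1\rVert}
\newcommand{\lp}{^{\circlearrowleft}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\me}{\mathsf{e}}
\newcommand{\mt}{\mathsf{t}}
\newcommand{\mh}{\mathsf{h}}
\newcommand{\lb}{{\triangleleft}}
\newcommand{\mb}{{\dagger}}
\newcommand{\rb}{{\triangleright}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\ax}[1]{\textup{(\texttt{#1})}}

\title{A Complete Axiomatisation of PDL with\\ Intersection, Iteration and Fixpoints}
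\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We axiomatise the extension of Propositional Dynamic Logic with Intersection and Tests by least and greatest fixpoints. Iteration, intersection, tests and fixpoints may be nested freely. The calculus combines a decidable, infinite set of axioms that contain neither negation nor fixpoint binders with Kozen's fixpoint principles and Scott induction. It is weakly complete over every vocabulary, and strongly complete for a fragment that includes the iteration-free logic. Scott induction can be omitted if programs have converses. Without converse, and given six atomic programs, it cannot be omitted even if all valid formulae without fixpoint binders are taken as axioms.
\end{abstract}

\section{Introduction}

In Propositional Dynamic Logic (PDL) \cite{FL79}, modalities are indexed by programs, which are regular expressions over atomic programs and tests. Its valid formulae have a short axiomatisation \cite{KP81}. Two ways of strengthening the logic have been studied at length, mostly apart from one another: more operators on programs, and more recursion on formulae.

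On the side of programs, a prominent addition is \emph{intersection}. The resulting logic \ipdl{} is decidable \cite{Dan84}, also in the presence of converse \cite{Lut05}, but it is hard to axiomatise. Passy and Tinchev \cite{PT91} added nominals for this purpose. Balbiani and Vakarelov used a rule with fresh propositions, first for the iteration-free fragment \cite{BV01} and then, together with an infinitary rule, for the full logic \cite{BV03}. Balbiani \cite{Bal03} eliminated the fresh propositions in the iteration-free case. Our starting point is the work of Bruse, Kernberger and Lange \cite{BKL16}. Their main theorem is the strong completeness of a calculus for the iteration-free fragment over any given vocabulary. They leave iteration to future work.

On the side of formulae, one arrives at the modal $\mu$-calculus. Kozen \cite{Koz83} proposed a fixpoint axiom and Park's induction rule for it, and Walukiewicz \cite{Wal00} proved them complete. Similar results hold for coalgebraic $\mu$-calculi with a disjunctive basis \cite{ESV19}, for certain flat fixpoint logics with converse \cite{Enq17} and, by a reduction to Walukiewicz's theorem, for the hybrid $\mu$-calculus \cite{Hyb26}. The two-way $\mu$-calculus has a complete cyclic calculus \cite{AELMV25}. None of these logics has intersections of compound programs.

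This paper treats both extensions at once. The logic \mupdl{} is full \ipdl{} with fixpoint binders, whose variables may also occur in tests below intersections and stars. We give a calculus $\Delta$ with finite derivations and prove the following.
\begin{itemize}
\item $\Delta$ derives exactly the valid formulae of \mupdl, over every vocabulary, with or without converse (Theorem~\ref{thm:main}). It is strongly complete for a fragment that contains the iteration-free logic, boxes with iteration, and greatest fixpoints (Corollary~\ref{cor:strong}).
\item Besides Kozen's two principles, $\Delta$ has one more rule for fixpoints, a form of Scott induction. With converse, this rule is redundant (Theorem~\ref{thm:converse}).
\item Without converse, it is not. A valid formula with six atomic programs, one fixpoint and no iteration is underivable without it, even from all valid \ipdl{} formulae (Theorem~\ref{thm:incomplete}). So the direct analogue of Walukiewicz's theorem fails for intersection.
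\end{itemize}

Two limits should be noted. Strong completeness for the whole logic is impossible with finite derivations, because PDL is not compact. Moreover, in place of a list of program laws as in \cite{BKL16}, $\Delta$ has one infinite, decidable family of axioms, given by homomorphisms between graphs. We do not claim a finite set of schemes. The theorem says that these axioms, which contain neither negation nor fixpoint binders, are all that has to be assumed about programs.

\section{PDL with Intersection and Fixpoints}

A \emph{vocabulary} consists of a set of atomic propositions $p$ and a set of atomic programs $a$, both of arbitrary size. There are countably many variables $X,Y,Z,\ldots$ The formulae and programs of \mupdl{} are given by
\begin{align*}
\varphi &::= p \mid X \mid \top \mid \bot \mid \neg\varphi \mid \varphi\vee\varphi \mid \varphi\wedge\varphi \mid \dia{\alpha}\varphi \mid \mu X.\varphi,\\
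\alpha &::= a \mid \varphi? \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha\cap\alpha \mid \alpha^* .
\end{align*}
In $\mu X.\varphi$ the formula $\varphi$ must be \emph{positive} in $X$: every free occurrence of $X$, including those in tests, is below an even number of negations. In the logic \emph{with converse} there are also programs $a^-$. A \emph{step} is a program $a$ or, if available, $a^-$. Sections~\ref{sec:axioms} and~\ref{sec:complete} apply to both logics.

We identify formulae that differ in the names of bound variables, and substitution avoids capture. We write $[\alpha]\varphi$ for $\neg\dia\alpha\neg\varphi$, $\nu X.\varphi$ for $\neg\mu X.\neg\varphi[\neg X/X]$, and $\alpha\lp$ for $\alpha\cap\top?$.

A Kripke structure $\mathfrak A$ interprets propositions and variables by sets of worlds, and atomic programs by binary relations. The program operators denote composition, union, intersection, reflexive transitive closure and converse. The test $\varphi?$ is the identity on the set $\sem\varphi$ of worlds satisfying $\varphi$, and $\sem{\dia\alpha\varphi}$ is the preimage of $\sem\varphi$ under $\alpha$. Finally, $\mu X.\varphi$ denotes the least fixpoint of $\varphi$ as a function of $X$. We write $\Phi\models\varphi$ if $\varphi$ holds at every world that satisfies $\Phi$.

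A formula or program is \emph{primitive} if it contains no $\neg$, no $\mu$ and no atomic proposition. A formula is \emph{existential} if it arises from a primitive one by substituting negated variables for some variables. A program is \emph{flat} if all its tests are variables, $\top$ or $\bot$. A formula is flat if it is $\dia\beta X$ for a flat $\beta$.

\begin{definition}
The \emph{witness graphs} of a primitive program are finite graphs with a source and a target. Their edges are labelled with atomic programs and their vertices with sets of variables.
\begin{itemize}
\item The graph of $a$ is an $a$-edge from source to target. For $a^-$ the edge is reversed.
\item The graph of $X?$ is one vertex labelled $X$, that of $\top?$ is one unlabelled vertex, and $\bot?$ has none.
\item A graph of $\alpha;\beta$ arises from disjoint graphs of $\alpha$ and $\beta$ by merging the first target with the second source. For $\alpha\cap\beta$ one merges the two sources and merges the two targets. Merged vertices keep all their labels.
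\item The graphs of $\alpha\cup\beta$ are those of $\alpha$ and of $\beta$. The graphs of $\alpha^*$ are those of $\top?$, of $\alpha$, of $\alpha;\alpha$, and so on.
\item $(\varphi\vee\psi)?$ and $(\varphi\wedge\psi)?$ have the graphs of $\varphi?\cup\psi?$ and $\varphi?;\psi?$. The graphs of $(\dia\alpha\varphi)?$ are those of $\alpha;\varphi?$ with the target moved to the source.
\end{itemize}
The graphs of a primitive formula $\varphi$ are those of $\varphi?$, and their source is called the \emph{root}.
\end{definition}

By induction, a primitive formula holds at $u$ iff one of its graphs has a homomorphism into the structure that sends the root to $u$. In particular, primitive formulae are preserved by homomorphisms. For primitive $\varphi,\psi$ write $\varphi\preceq\psi$ if every graph of $\varphi$ receives a root-preserving homomorphism from some graph of $\psi$. Regarding the graphs of $\varphi$ as structures, we see that $\varphi\preceq\psi$ iff $\varphi\to\psi$ is valid. This is the classical criterion of \cite{CM77,AB95}. The relation $\preceq$ is decidable by \cite{Dan84,Lut05}.

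The next notion adapts Fontaine's continuous fragment of the $\mu$-calculus \cite{Fon08}.

\begin{definition}
Let $V$ be a set of variables. The \emph{$V$-continuous} formulae are generated as follows. The members of $V$, and all formulae with no free variable in $V$, are $V$-continuous. The class is closed under $\vee$, $\wedge$, and $\dia\alpha$ for programs $\alpha$ built from steps and $V$-continuous tests. It contains $\mu Y.\varepsilon$ whenever $\varepsilon$ is $(V\cup\{Y\})$-continuous.
\end{definition}

We often use Beki\'c's principle: the least prefixed point of a finite system of monotone equations $X_i=\varphi_i$ is expressed by nested unary least prefixed points, and dually. This holds in every partial order in which the unary ones exist. If all $\varphi_i$ are $V$-continuous and $V$ contains the $X_i$, then the formulae for the least solution are $V$-continuous.

\section{Canonical Models and Fixpoints}

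A canonical model argument labels the worlds of a structure with maximally consistent sets (MCS) and shows that truth coincides with membership. With intersection, one MCS may have to label several worlds. The construction of \cite{BKL16} therefore attaches fresh finite graphs, called \emph{arenas}, to each world. We keep this shape of model and its name, but use no result from that paper.

With iteration or fixpoints, some MCS have no model at all. So we do not prove that truth in a tree of arenas agrees with the labels. We express this agreement by a formula and derive that formula in the calculus. The following example shows where Park's rule is too weak for this.

\begin{example}\label{ex:square}
Consider atomic programs $a_0,a_1,a_2,a_3,b,c$ and let
\begin{align*}
Q(X)&=\dia{\big(((a_0;X?;a_1)\cap b);((a_2;a_3)\cap c)\big)\lp}\top,\\
F_1(X)&=\dia{\big(a_1;((a_2;X?;a_3)\cap c);a_0\big)\lp}\top,\\
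F_3(X)&=\dia{\big(a_3;((a_0;X?;a_1)\cap b);a_2\big)\lp}\top,\\
\mathit{Sq}&=Q(\top)\to\dia{a_0}\nu X.F_1(F_3(X)).
\end{align*}
If $Q(\top)$ holds at $x_0$, there is a cycle $x_0\xrightarrow{a_0}x_1\xrightarrow{a_1}x_2\xrightarrow{a_2}x_3\xrightarrow{a_3}x_0$ with chords $x_0\xrightarrow{b}x_2$ and $x_2\xrightarrow{c}x_0$. Then $x_3\in F_3(\{x_1\})$ and $x_1\in F_1(\{x_3\})$, so $\mathit{Sq}$ is valid.

The natural invariant for Park's rule is ``being the vertex $x_1$ of such a cycle''. However, $F_1$ and $F_3$ each see only one chord. Section~\ref{sec:without} shows that without converse no formula can take the place of this invariant.
\end{example}

\paragraph{Tools from the literature.}
Let $L_\mu$ be the ordinary modal $\mu$-calculus with finitely many modalities $\dia l$. A \emph{$\mu$-algebra} is a Boolean algebra with operators $\dia l$ that preserve finite joins, including $0$, in which every $L_\mu$ formula can be evaluated under every valuation, with $\mu$ denoting the least prefixed point in the algebra. Kozen's calculus consists of the modal logic $\mathrm K$, the fixpoint axiom and Park's rule, so it is sound for $\mu$-algebras. It derives all valid formulae \cite{Wal00}, and $L_\mu$ has the finite model property \cite{Koz88}. This gives the first of two facts.
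\begin{itemize}
\item[(W)] An $L_\mu$ formula that is valid in all finite Kripke structures has value $1$ in every $\mu$-algebra.
\end{itemize}
The \emph{$\omega$-expansion} of a structure at $u$ is its unravelling from $u$ in which every successor is repeated countably infinitely often. The second fact concerns monadic second-order logic (MSO) and is due to Janin and Walukiewicz \cite{JW96}.
\begin{itemize}
\item[(JW)] For every MSO sentence about rooted labelled trees there is an $L_\mu$ formula over the same signature that holds at a world $u$ of a countable structure iff the $\omega$-expansion at $u$ satisfies the sentence.
\end{itemize}
We also use two textbook facts \cite{Tho97,She75}. MSO defines exactly the regular languages of finite words. Over a finite signature there are finitely many MSO types of each quantifier rank, and the type of a disjoint union of two structures with distinguished elements is determined by their types.

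\section{Axiomatising \mupdl}\label{sec:axioms}

\subsection{Axioms and Rules}

The calculus $\Delta$ has all propositional tautologies as axioms, together with
\[
\ax{Hom}\ \ \varphi\to\psi\quad\text{for primitive }\varphi\preceq\psi,
\qquad\qquad
\ax{Fix}\ \ \varphi[\mu X.\varphi/X]\to\mu X.\varphi .
\]
Its rules are
\begin{gather*}
\ax{MP}\ \frac{\varphi\qquad\varphi\to\psi}{\psi}\qquad\quad
\ax{Sub}\ \frac{\varphi}{\varphi\sigma}\qquad\quad
\ax{Mon}\ \frac{\varphi\to\psi}{\chi[\varphi/X]\to\chi[\psi/X]}\\[2mm]
\ax{Park}\ \frac{\varphi[\psi/X]\to\psi}{(\mu X.\varphi)\to\psi}\qquad\quad
\ax{Scott}\ \frac{\varepsilon[\varphi/X]\to\varepsilon}{\varepsilon[\mu X.\varphi/X]\to\varepsilon[\bot/X]}
\end{gather*}
where $\sigma$ substitutes formulae for variables, $\chi$ is positive in $X$, and $\varepsilon$ is $\{X\}$-continuous. The last rule is a form of the induction principle of Scott and de Bakker \cite{SdB69}. A related rule appears in Walukiewicz's first complete system for $L_\mu$ \cite{Wal93}. Let $\Delta_0$ be $\Delta$ without \ax{Scott}.

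We write $\vdash\varphi$ for derivability, and $\Phi\vdash\varphi$ if $\vdash\bigwedge\Phi_0\to\varphi$ for a finite $\Phi_0\subseteq\Phi$. Derivations stay within the given vocabulary, although they may contain free variables. Provably equivalent formulae can be substituted for each other: apply \ax{Mon} separately to the positive and the negative occurrences.

\begin{lemma}\label{lem:sound}
Every formula derivable in $\Delta$ is valid.
\end{lemma}
\begin{proof}
Only \ax{Scott} needs comment. A $V$-continuous formula preserves unions of nonempty chains of valuations of $V$. Indeed, $\vee$, $\wedge$, preimages and all program operators preserve such unions, and the least fixpoint of a map that preserves them is the union of its finite iterates.

Let $P_\kappa$ be the ordinal approximants of $\mu X.\varphi$ in some structure, with $P_0=\emptyset$. The premise gives $\varepsilon(P_{\kappa+1})\subseteq\varepsilon(P_\kappa)$. Using continuity at limits we get $\varepsilon(P_\kappa)\subseteq\varepsilon(\emptyset)$ for all $\kappa$.
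\end{proof}

\subsection{A Lemma on Existential Formulae}

The axioms \ax{Hom} extend to negated variables and to global hypotheses.

\begin{lemma}\label{lem:ex}
Let $\varphi,\psi,\eta$ be existential. Suppose that $\varphi\to\psi$ holds throughout every structure in which $\eta$ holds nowhere. If $\vdash\neg\eta\sigma$, then $\vdash\varphi\sigma\to\psi\sigma$. This is true for both $\Delta$ and $\Delta_0$.
\end{lemma}
\begin{proof}
Let $X_1,\dots,X_n$ be the variables of the three formulae, and $U$ the union of their steps. An empty union is $\bot?$. Replacing each $\neg X_i$ by a new variable $X_i'$ gives primitive formulae $\varphi_0,\psi_0,\eta_0$. Put
\[
\kappa=\bigwedge_i(X_i\vee X_i'),\qquad \lambda=\eta_0\vee\bigvee_i(X_i\wedge X_i').
\]
Let $\varphi_1(Y)$ be the conjunction of $Y$ with the result of replacing every step $a$ in $\varphi_0$ by $a;Y?$. We claim that
\begin{equation}\label{eq:ex}
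\varphi_1(\kappa)\to\psi_0\vee\dia{U^*}\lambda
\end{equation}
is valid. Let $u$ satisfy $\varphi_1(\kappa)$ but not $\dia{U^*}\lambda$. Consider the substructure induced by the worlds that $(U;\kappa?)^*$ reaches from $u$. There $\varphi_0$ holds at $u$, each $X_i'$ is the complement of $X_i$, and $\eta_0$ holds nowhere. So $\psi_0$ holds at $u$ in the substructure, and hence in the whole structure.

Thus \eqref{eq:ex} is an instance of \ax{Hom}, as are $\varphi_0\to\varphi_1(\top)$ and $\dia{U^*}\bot\to\bot$. Substitute $X_i\sigma$ for $X_i$ and $\neg X_i\sigma$ for $X'_i$. Then $\kappa$ and $\neg\lambda$ become derivable, and two applications of \ax{Mon} finish the proof.
\end{proof}

\begin{example}
We derive $\mathit{Sq}$. Let $\varphi=\neg F_1(F_3(\neg X))$. If $Y\wedge F_1(F_3(\neg X))$ holds nowhere, then $Q(Y)\to Q(X)$ holds everywhere. So Lemma~\ref{lem:ex} gives $\vdash Q(\varphi)\to Q(X)$. By \ax{Scott} and $\vdash\neg Q(\bot)$ we get $\vdash\neg Q(\mu X.\varphi)$. The lemma also gives $\vdash Q(\top)\to Q(Y)\vee\dia{a_0}\neg Y$. Substituting $\mu X.\varphi$ for $Y$ yields $\mathit{Sq}$.
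\end{example}

\section{Completeness for \mupdl}\label{sec:complete}

Fix finitely many atomic programs and a number $d$. They will be the atomic programs of the formula to be derived and a bound on its nesting of intersections. Everything before Lemma~\ref{lem:truth} holds for $\Delta_0$ as well as for $\Delta$.

\subsection{Arena Models}

Because of iteration, arenas can be arbitrarily large. We code them by words. Let $\mathit{St}$ be the set of steps over the fixed atomic programs, and let $\Sigma=\mathit{St}\cup\{\lb,\mb,\rb,\#\}$. The word $\lb w\mb w'\rb$ stands for the intersection of $w$ and $w'$. Define regular languages
\[
W_0=\mathit{St}^*,\qquad W_{m+1}=(\mathit{St}\cup\lb W_m\mb W_m\rb)^*,\qquad W=W_d\,\# .
\]
A word $w\in W$ of length $n$ has \emph{gaps} $0,\dots,n$, and position $i$ lies between gaps $i-1$ and $i$. The vertices of the graph $G(w)$ are the gaps, up to the following identifications.
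\begin{itemize}
\item If matching letters $\lb,\mb,\rb$ stand at positions $i<j<k$, then the gaps $i-1,i,j$ are identified, and so are the gaps $j-1,k-1,k$.
\item The two gaps next to $\#$ are identified.
\end{itemize}
A letter $a$ at position $i$ contributes an $a$-edge from gap $i-1$ to gap $i$, and $a^-$ contributes the reversed edge. The root is the vertex of gap $0$. As the nesting depth is bounded, $G(w)$ is MSO-definable in $w$. If a flat formula over $\mathit{St}$ nests intersections at most $d$ deep, then each of its witness graphs is some $G(w)$ with vertex labels.

A \emph{condition} is an MSO formula $\theta(Z_1,\dots,Z_k)$ about nonempty $\Sigma$-words whose truth is preserved when the sets $Z_j$ of positions are enlarged. For a set $S$ let $D=(\Sigma\times S)^+$. For $P_1,\dots,P_k\subseteq S$, let $\theta[\bar P]$ be the set of words $(\ell_1,v_1)\cdots(\ell_n,v_n)\in D$ such that $\ell_1\cdots\ell_n$ satisfies $\theta$ with $Z_j=\{i\mid v_i\in P_j\}$.

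\begin{definition}
An \emph{arena model} $N$ consists of a countable set $S$ of \emph{points}, a valuation of the variables in $S$, and for every point a set of \emph{arenas}. An arena is a word in $D$ whose projection to $\Sigma$ lies in $W$.

\emph{Arena formulae} are built from variables by the Boolean connectives and constants, by $\mu$ on positive variables, and by modalities $\Diamond_\theta(s_1,\dots,s_k)$ for conditions $\theta$. Such a modality holds at $u$ iff $u$ has an arena in $\theta[\sem{s_1},\dots,\sem{s_k}]$. A formula is \emph{arena-valid} if it holds at all points of all arena models.
\end{definition}

Nothing links the arenas of $u$ to the arenas of the points that occur in them. So arena formulae behave like those of an ordinary forward-looking modal logic. They can nevertheless be read in \mupdl.

\begin{lemma}\label{lem:flat}
For every condition $\theta$ there is a formula $\theta^\flat(X_1,\dots,X_k)=\dia\alpha\top$, with $\alpha$ flat, that has the following meaning. It holds at $u$ in $\mathfrak A$ iff there are $w\in W$ and a homomorphism $h\colon G(w)\to\mathfrak A$ sending the root to $u$, such that $w$ satisfies $\theta$ with $Z_j=\{i\ge1\mid h(\text{gap }i)\in\sem{X_j}\}$.
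\end{lemma}
\begin{proof}
Let $L_\theta$ be the regular language of words over $\Sigma\times2^{\{1,\dots,k\}}$ that satisfy $\theta$ and project into $W$. Take a finite automaton for it. We use matrices of programs indexed by its states, with the usual union, product and star of matrices.

For $\ell\in\Sigma$ let $T_\ell(q,r)$ be the union, over all transitions from $q$ to $r$ with a label $(\ell,J)$, of the composition of $\top?$ and the tests $X_j?$ with $j\in J$. Put $P(q,r)=\bigcup_{a\in\mathit{St}}a;T_a(q,r)$, $P_0=P^*$ and $P_{m+1}=(P\cup K_m)^*$, where
\[
K_m(q,r)=\bigcup_{q',r'}\big((T_{\lb};P_m)(q,q')\cap(T_{\mb};P_m)(q',r')\big);T_{\rb}(r',r).
\]
By induction on $m$, the witness graphs of $P_m(q,r)$ correspond to the runs from $q$ to $r$ on words $(\ell_1,J_1)\cdots(\ell_n,J_n)$ that project into $W_m$. The graph is the one coded by $\ell_1\cdots\ell_n$, with one use of the test $X_j?$ at gap $i$ for each $j\in J_i$.

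Let $\alpha$ be the union of the entries of $P_d;T_\#$ from initial to final states. The tests only require $J_i$ to be a subset of the indices true at gap $i$. This suffices because $\theta$ is monotone.
\end{proof}

For an arena formula $s$, let $s^\flat$ be the result of replacing every $\Diamond_\theta$ by $\theta^\flat$. This translation commutes with substitution.

We need one abbreviation. Let $V$ be a finite set of variables. The \emph{labelled graph} of an arena $(\ell_1,v_1)\cdots(\ell_n,v_n)$ of $u$ is $G(\ell_1\cdots\ell_n)$, labelled as follows. The root carries the variables of $V$ that hold at $u$. Any other vertex, with least gap $i$, carries those that hold at $v_i$.

For an MSO property $\Theta$ of rooted labelled graphs there is an arena formula $\Diamond\Theta$ which says that the labelled graph of some arena satisfies $\Theta$. To write it, distinguish cases on the label of the root, and express the rest by an MSO formula $\theta(\bar Z)$ on words. To obtain a condition, pass to
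\[
\theta'(\bar Z,\bar Z')=\exists\bar Y.\ \theta(\bar Y)\wedge\bigwedge_j\big(Y_j\subseteq Z_j\wedge\overline{Y_j}\subseteq Z_j'\big),
\]
and apply $\Diamond_{\theta'}$ to the variables of $V$ and their negations. The formula $(\Diamond\Theta)^\flat$ is existential. It holds at $u$ iff some $G(w)$ has a homomorphism into the structure, sending the root to $u$, such that $G(w)$ with the pulled-back labels satisfies $\Theta$.

\subsection{The Canonical Algebra}

We show that arena-valid formulae are derivable. The method is to simulate the modalities $\Diamond_\theta$ by ordinary ones, as is done for polyadic modalities in \cite{GPV03}, and to apply (W).

From now on, $L_\mu$ has the modalities $\me$, $\mt$ and $\mh_\ell$ for $\ell\in\Sigma$. On $S\uplus D$, let $\mt$ lead from a word of length at least two to its tail. Let $\mh_\ell$ lead from a word with first letter $(\ell,v)$ to $v$. An arena model $N$ becomes a Kripke structure $K(N)$ on $S\uplus D$ if $\me$ leads from each point to its arenas. Variables are false on $D$.

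We extend the notation $\theta[\bar P]$ to $\theta[\bar P;\bar L]$ with $L_j\subseteq D$. The set variable belonging to $L_j$ denotes the positions at which a suffix in $L_j$ starts. These maps have two closure properties, in which the new condition depends only on the old ones.
\begin{itemize}
\item They are closed under substitution for the $L_j$, by relativising formulae to suffixes.
\item The least and the greatest fixpoint of $L\mapsto\theta[\bar P;L,\bar L]$ in $2^D$ have the form $\theta'[\bar P;\bar L]$. Indeed, membership of a word depends only on its suffixes. So the fixpoint can be computed on the positions of that word, where it is MSO-definable.
\end{itemize}

We consider two kinds of triples $(A,B,e)$. Here $A$ and $B$ are fields of subsets of $S$ and $D$, the field $B$ is closed under the above maps with parameters from $A$, and $e\colon B\to A$ preserves finite unions.

The first kind comes from an arena model. It has $A=2^S$ and $B=2^D$, and $e(L)$ is the set of points with an arena in $L$.

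The second is the \emph{canonical} triple. Here $S$ is the set of all MCS, and $A$ is the Lindenbaum algebra, each formula being identified with the set of MCS that contain it. The field $B$ consists of the sets $\theta[\bar\varphi]$ with $\bar\varphi$ from $A$. It is closed under complement because $D\setminus\theta[\bar\varphi]=\theta^\partial[\neg\bar\varphi]$, where the condition $\theta^\partial$ says that $\theta$ fails for the complements of its arguments. Put $e(\theta[\bar\varphi])=\theta^\flat(\bar\varphi)$.

\begin{lemma}
In the canonical triple, $e$ is well defined and preserves finite unions.
\end{lemma}
\begin{proof}
It suffices to show, for $m\geq0$, that $\theta_0[\bar\varphi_0]\subseteq\bigcup_{i=1}^m\theta_i[\bar\varphi_i]$ implies $\vdash\theta_0^\flat(\bar\varphi_0)\to\bigvee_{i=1}^m\theta_i^\flat(\bar\varphi_i)$.

Take disjoint tuples $\bar X_i$ of variables and let $\sigma$ send them to the $\bar\varphi_i$. Let $\eta$ be the disjunction of those complete conjunctions of literals over these variables whose $\sigma$-instance is inconsistent. Then $\vdash\neg\eta\sigma$.

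If $\eta$ holds nowhere in a structure, then for every world there is an MCS that contains $X\sigma$ for exactly those of our variables $X$ which are true at that world. A witness for $\theta_0^\flat(\bar X_0)$, as in Lemma~\ref{lem:flat}, therefore yields a word in $\theta_0[\bar\varphi_0]$. This word lies in some $\theta_i[\bar\varphi_i]$ with $i\ge1$, so the same witness establishes $\theta_i^\flat(\bar X_i)$. Now apply Lemma~\ref{lem:ex}.
\end{proof}

In both kinds of triples, arena formulae have values in $A$. The modality $\Diamond_\theta(\bar s)$ is evaluated as $e(\theta[\bar s])$, and $\mu$ as the least prefixed point in $A$. In the canonical case the value is the corresponding substitution instance of $s^\flat$, by \ax{Fix} and \ax{Park}.

Let $C=A\times B$, viewed as a field of subsets of $S\uplus D$. It carries the preimage operators $\dia\mt$ and $\dia{\mh_\ell}$, and the operator $\dia\me(P,L)=(e(L),\emptyset)$. For an arena model $N$, this is the algebra of all subsets of $K(N)$.

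\begin{lemma}\label{lem:elim}
In both cases $C$ is a $\mu$-algebra. Moreover, for every $L_\mu$ formula $\xi$ there are arena formulae $s,\bar g$, whose free variables are free in $\xi$, and a condition $\theta$, such that $\xi$ defines $\sem s\cup\theta[\sem{\bar g}]$ in $K(N)$ for every arena model $N$.
\end{lemma}
\begin{proof}
An \emph{extended formula} is built from variables over $A$ by $\top,\bot,\vee,\wedge,\mu,\nu$ and the modalities
\[
\Diamond_\theta(\bar s;\bar Y)=e(\theta[\bar s;\bar Y]),\qquad
\Box_\theta(\bar s;\bar Y)=S\setminus e(D\setminus\theta[\bar s;\bar Y]).
\]
The variables $\bar Y$ range over $B$ and are never bound. If there are none, this is an arena formula, since $\Box_\theta(\bar s)=\neg\Diamond_{\theta^\partial}(\neg\bar s)$. In the canonical case, any values of $\bar Y$ have the form $\theta'[\bar\varphi]$, and inserting them gives an arena formula with parameters. So in both cases all extended formulae have values in $A$. By induction these values are monotone in all variables.

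Let $\xi$ be in negation normal form, and treat negated free variables as new variables. Split each variable $X$ into a part $X$ over $A$ and a part $X'$ over $B$. By induction we construct extended formulae $s,\bar g$ and a condition $\theta$, independently of the triple, such that the value of $\xi$ in $C$ exists and equals
\[
(s,\ \theta[\bar g;\bar X']),
\]
where $\bar X$ lists the free variables of $\xi$.

Variables, constants, $\vee$ and $\wedge$ are immediate. The formulae $\dia\me\xi$ and $[\me]\xi$ have the values $(\Diamond_\theta(\bar g;\bar X'),\emptyset)$ and $(\Box_\theta(\bar g;\bar X'),D)$. For the other diamonds and boxes the first component is constant. The second is a monotone MSO property of the tail or of the first letter, so it has the form $\theta'[s,\bar g;\bar X']$.

Now consider $\mu X.\xi$. We suppress the other variables. By induction, $\xi$ defines the map
\[
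F(P,L)=\big(s(P,L),\ \theta[\bar g(P,L);L]\big).
\]
Let $\lambda[\bar Z]$ be the least fixpoint of $L\mapsto\theta[\bar Z;L]$ in $2^D$. It is given by a condition $\lambda$. So the right-hand sides of the system
\[
X=s(X,\lambda[\bar Z]),\qquad \bar Z=\bar g(X,\lambda[\bar Z])
\]
are extended formulae. By Beki\'c's principle its least prefixed point over $A$ is given by extended formulae $s_0,\bar g_0$. Put $L_0=\lambda[\bar g_0]$. We claim that $(s_0,L_0)$ is the least prefixed point of $F$ in $C$.

It is a prefixed point, because $s(s_0,L_0)\subseteq s_0$ and $\theta[\bar g(s_0,L_0);L_0]\subseteq\theta[\bar g_0;L_0]=L_0$. Let $(P,L)$ be any prefixed point, and put $\bar R=\bar g(P,L)$. Then $\theta[\bar R;L]\subseteq L$, so $\lambda[\bar R]\subseteq L$. By monotonicity, $(P,\bar R)$ is a prefixed point of the system. Hence $s_0\subseteq P$ and $L_0\subseteq\lambda[\bar R]\subseteq L$, as claimed. The case of $\nu$ is the same with all inclusions reversed.

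Complementation exchanges least prefixed points and greatest postfixed points. So the negation normal forms of $\xi$ and $\neg\xi$ have complementary values, and $C$ is a $\mu$-algebra. For the last statement, set $X'=\emptyset$ for the free variables and $X'=D$ for their negations.
\end{proof}

\begin{lemma}\label{lem:oneway}
If $s$ is arena-valid, then $\vdash s^\flat$.
\end{lemma}
\begin{proof}
We translate arena formulae into $L_\mu$, using regular programs with tests as the usual abbreviations. The translation $\cdot^\natural$ commutes with everything except the modalities. Put $\Diamond_\theta(\bar s)^\natural=\dia{\me;\rho}\top$, where $\rho$ is a regular expression for $L_\theta$ in which each letter $(\ell,J)$ is replaced by
\[
\Big(\dia{\mh_\ell}\bigwedge_{j\in J}s_j^\natural\Big)?;\mt\quad\text{if }\ell\neq\#,
\qquad
\Big([\mt]\bot\wedge\dia{\mh_\#}\bigwedge_{j\in J}s_j^\natural\Big)?\quad\text{if }\ell=\#.
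\]

Every finite Kripke structure gives an arena model on the same worlds. The arenas of $u$ are the words $(\ell_1,v_1)\cdots(\ell_n,v_n)$ projecting into $W$ for which there is a path $u\xrightarrow{\me}x_1\xrightarrow{\mt}\cdots\xrightarrow{\mt}x_n$ such that $x_i\xrightarrow{\mh_{\ell_i}}v_i$ for all $i$ and $x_n$ has no $\mt$-successor. By induction, and because conditions are monotone, $s^\natural$ defines in the structure the set that $s$ defines in this arena model. So $s^\natural$ is valid in finite structures. By (W) and Lemma~\ref{lem:elim} it has value $1$ in the canonical $C$.

It remains to check, for every arena formula $s$ and every valuation in $C$, that the $A$-part of the value of $s^\natural$ is the value of $s$ under the $A$-part of the valuation. We use induction on $s$.

For a modality, note that the preimage of a member of $C$ under a regular program over $\mt$ and tests from $C$ is again in $C$, by MSO-definability. Such programs therefore have their set-theoretic meaning in $C$. So the $B$-part of $\dia\rho\top$ consists of the words in $\theta[\bar s]$ that project into $W$. Its image under $e$ is $e(\theta[\bar s])$, since $\theta^\flat$ only refers to words in $W$.

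For $\mu$, the map on $C$ has the form $F(P,L)=(f(P),g(P,L))$. The first component of its least prefixed point is a prefixed point of $f$. It is the least one, because $(\mu f,D)$ is a prefixed point of $F$.
\end{proof}

\subsection{Unravelling an Arena Model}

\begin{definition}
Let $u$ be a point of an arena model. The Kripke structure $\T_u$ and a map $\pi$ from its vertices to points are built in stages. Start with one vertex, the root, which $\pi$ maps to $u$. For every new vertex $x$ and every arena $(\ell_1,v_1)\cdots(\ell_n,v_n)$ of $\pi(x)$, attach countably infinitely many fresh \emph{copies} of $G(\ell_1\cdots\ell_n)$ by merging their roots with $x$. Any other vertex of a copy, with least gap $i$, is mapped to $v_i$. A variable holds at $x$ iff it holds at $\pi(x)$.
\end{definition}

Each copy, with its labels, is the labelled graph of its arena. The incidence graph between vertices and copies is a tree. In particular, two copies share at most one vertex.

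The next lemma describes truth in $\T_u$ by arena formulae. Its automaton is in the spirit of Hollenberg's description of the MSO-definable operations that are safe for bisimulation \cite{Hol98}.

\begin{lemma}\label{lem:E}
Let $\chi$ be a \mupdl{} formula over the fixed atomic programs and without atomic propositions, and let $Z$ not be free in $\chi$. There is an arena formula $E_\chi(Z)$ that holds at $u$ iff some vertex $x$ of $\T_u$ satisfies $\chi$ and has $\pi(x)\in\sem Z$.

It is the component $Y_{q_0}$ of the least solution of a finite system
\begin{equation}\label{eq:system}
Y_q=Z_q\vee\bigvee_r f_{qr}(Y_r),\qquad f_{qr}(Y)=(c_{qr}\wedge Y)\vee\Diamond_{\theta_{qr}}(\bar g,Y).
\end{equation}
Here $Z_q$ is $Z$ for certain \emph{final} $q$ and $\bot$ otherwise. The free variables of $c_{qr}$ and $\bar g$ are free in $\chi$. The condition $\theta_{qr}$ has the form $\exists i\in Y.\,\theta'$ with $Y$ not in $\theta'$. In particular, $E_\chi^\flat(Z)$ is $\{Z\}$-continuous.
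\end{lemma}
\begin{proof}
Consider the $\omega$-expansion of $K(N)$ at $u$. A \emph{selection} is a subtree containing the root that keeps all $\me$-children of its nodes, and exactly one $l$-child for every other modality $l$ for which there is one. In a selection, each $\me$-child starts a $\mt$-chain that spells an arena.

Every selection contains an MSO-definable copy of $\T_u$. Its vertices are the nodes over $S$ whose path from the root leaves each arena at a position that is the least gap of its vertex. Its edges are read off the chains, and $\pi$ is the natural projection. Furthermore, $\chi$ is expressible in MSO, with programs translated into formulae with two free first-order variables. So there is an MSO formula $\vartheta(x)$ saying that, for some selection, $x$ is a vertex that satisfies $\chi$. We have to express that some node over $\sem Z$ satisfies $\vartheta$.

Let $x_0,\dots,x_n=x$ be the path from the root to a node, with edge labels $l_1,\dots,l_n$. Let $\tau_i$ be the type of the subtree at $x_i$, for the signature and quantifier rank of $\vartheta$. Deleting the subtree at $x_{i+1}$ from the one at $x_i$ leaves an isomorphic tree, since every child is repeated infinitely often. Hence the type of the subtree at $x_i$ with $x$ marked is determined by $\tau_i$, by $l_{i+1}$, and by the type of the subtree at $x_{i+1}$ with $x$ marked. So a finite automaton can decide $\vartheta(x)$ from the word $\tau_0l_1\tau_1\cdots l_n\tau_n$.

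By (JW), each type is defined in $K(N)$ by an $L_\mu$ formula. We obtain a nondeterministic finite automaton with initial state $q_0$, whose transitions are modalities and $L_\mu$ tests, such that a node satisfies $\vartheta$ iff its path in $K(N)$ is accepted.

By Lemma~\ref{lem:elim}, each test is given on $S$ by an arena formula, and on $D$ by a set $\theta[\sem{\bar g}]$. We may use one tuple $\bar g$ for all tests. A run from a point to a point consists of tests at points and of passages $\me\,\mt\cdots\mt\,\mh_\ell$ through arenas, with tests along the way. Let $c_{qr}$ be the disjunction of the arena formulae for the tests from $q$ to $r$. Let $\theta_{qr}$ say that, for some position $i\in Y$, the automaton can go from $q$ to $r$ along the passage that leaves the arena at $i$. This is a condition. The least solution of \eqref{eq:system} makes $Y_q$ the set of points from which the automaton, started in $q$, accepts a path into $\sem Z$.
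\end{proof}

Put
\[
\Ag_\chi(Z)=\neg E_\chi(\neg Z)\wedge\neg E_{\neg\chi}(Z).
\]
This formula holds at $u$ iff $\chi$ defines the set $\pi^{-1}\sem Z$ in $\T_u$. It says that truth in the unravelling agrees with the label $Z$. Our aim is to derive $\Ag^\flat_\chi(\chi)$, the result of substituting $\chi$ for $Z$ in its translation.

\subsection{Soundness and Completeness}

A witness for a diamond may run through arbitrarily many copies. We first show that finitely many checks on single copies control all such witnesses. The lemma extends the idea of the Gateway Lemma of \cite{BKL16} to iteration. Its ingredients, product automata for intersections and the recording of loops, come from decision procedures for \ipdl{} \cite{Dan84,GLL09}.

\begin{lemma}[Gateway Lemma]\label{lem:gate}
Let $\delta$ be a flat formula. There are primitive formulae $\delta_1=\delta,\delta_2,\dots,\delta_m$, new variables $Z_1,\dots,Z_m$ and primitive formulae $\eta_1,\dots,\eta_m$ with the following properties.
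\begin{enumerate}
\item[(a)] Each implication $\eta_j[\bar\delta/\bar Z]\to\delta_j$ is valid.
\item[(b)] Suppose that every vertex of $\T_u$ lies in a copy, and that every copy, taken as a structure on its own, satisfies all $\eta_j\to Z_j$ everywhere. Then $\T_u$ satisfies $\delta\to Z_1$ everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta=\dia\beta X$. Say that $z$ \emph{separates} $x$ from $y$ if the structure is the union of two parts that share only $z$, every edge lies in one part, $x$ lies in the first part and $y$ in the second. To each subprogram $\gamma$ of $\beta$ we assign a square matrix $M$ of primitive programs, with an initial index $\iota$ and a final index $o$, such that in all structures:
\begin{enumerate}
\item $M_{\iota o}$ is equivalent to $\gamma$;
\item $\top?\subseteq M_{qq}$ and $M_{qr};M_{rs}\subseteq M_{qs}$;
\item if $x\,M_{qs}\,y$ and $z$ separates $x$ from $y$, then $x\,M_{qr}\,z\,M_{rs}\,y$ for some $r$.
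\end{enumerate}
By (2), property (3) is automatic when $z\in\{x,y\}$.

For a step or a test take two indices, with $M_{\iota o}=\gamma$, $M_{o\iota}=\bot?$, and $\top?$ on the diagonal. Here the premise of (3) forces $z\in\{x,y\}$.

For an intersection of programs with matrices $M'$ and $M''$, take the product $M_{(q,q')(r,r')}=M'_{qr}\cap M''_{q'r'}$. The three properties hold componentwise.

In the other cases let $H$ be the block diagonal matrix formed from the matrices of the immediate subprograms, with two new indices $\iota,o$. The entries outside the blocks are $\bot?$, except for entries $\top?$ at the following places:
\begin{align*}
&(\iota,\iota'),(o',\iota''),(o'',o)&&\text{for a composition,}\\
&(\iota,\iota'),(\iota,\iota''),(o',o),(o'',o)&&\text{for a union,}\\
&(\iota,\iota'),(o',\iota),(\iota,o)&&\text{for an iteration.}
\end{align*}
Put $M=H^*$. Then (2) is clear, and (1) follows from (1) and (2) for the blocks. For (3), an $H$-path from $x$ to $y$ either visits $z$ or has a move within a block whose ends are separated by $z$. That move splits by (3) for the block.

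For each matrix $M$ in this construction, introduce variables $Z^M_{qr}$ that stand for the formulae $\dia{M_{qr}\lp}\top$. Let $\Lambda^M$ be the matrix of tests $Z^M_{qr}?$. Define $\widehat M$ by the same recursion as $M$. It is $M\cup\Lambda^M$ in the first case, the product of $\widehat{M'}$ and $\widehat{M''}$ in the second, and $(\widehat H\cup\Lambda^M)^*$ in the third, where $\widehat H$ has the hatted blocks. For the matrix $M$ of $\beta$ itself, also introduce variables $Z^q$ that stand for $\dia{M_{qo}}X$. We take $Z_1=Z^\iota$ and let it stand for the equivalent formula $\delta$. The implications $\eta_j\to Z_j$ are
\[
\dia{\widehat M_{qr}\lp}\top\to Z^M_{qr}\quad\text{for all }M,
\qquad
\bigvee_r\dia{\widehat M_{qr}}Z^r\to Z^q\quad\text{for the matrix of }\beta,
\]
with the additional disjunct $X$ on the left of the latter when $q=o$. If the variables have their intended values, then $\widehat M$ is equivalent to $M$. So (a) follows from (2).

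For (b), first observe that every move $x\,M_{qr}\,y$ in $\T_u$ can be \emph{refined} to an $M$-path in which the ends of each move lie in a common copy. Indeed, if $x$ and $y$ share no copy, then a vertex strictly between them in the incidence tree separates them. Apply (3) and use induction on the distance.

We claim, for every matrix $M$ of the construction:
\begin{equation}\label{eq:local}
\text{if $x,y$ lie in a copy $G$ and $x\,M_{qr}\,y$ in $\T_u$, then $x\,\widehat M_{qr}\,y$ in $G$.}
\end{equation}
For a step or a test, the only issue is an edge that belongs to another copy $G'$. Then $x=y$, so $Z^M_{qr}$ holds at $x$ by the assumption on $G'$. For a product, \eqref{eq:local} follows directly from the induction hypothesis.

Let $M=H^*$. Refining the moves within blocks gives an $H$-path $x=x_0,\dots,x_n=y$ in which consecutive vertices share a copy. We use induction on $n$, for all $G$ and all indices at once. The case $n=0$ is trivial, and $n=1$ follows from \eqref{eq:local} for the blocks.

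Let $n\ge2$. If an inner vertex of the path lies in $G$, cut the path there and use that $\widehat M$ is a star. Otherwise the path gives a walk from $x$ to $y$ in the incidence tree that avoids the node $G$. Since $x$ and $y$ are both adjacent to $G$, this forces $x=y$. Let $G'$ be a copy containing $x_0$ and $x_1$. The previous case applies to $G'$ and gives $x\,\widehat M_{qr}\,x$ in $G'$. So $Z^M_{qr}$ holds at $x$, and hence $x\,\widehat M_{qr}\,x$ in $G$. This proves \eqref{eq:local}.

Finally let $x$ satisfy $\delta$. Then $x\,M_{\iota o}\,y$ for the matrix $M$ of $\beta$ and some $y$ satisfying $X$, and hence $Z^o$. Refine this move and go backwards along the resulting path. By \eqref{eq:local} and the assumption on copies, a vertex visited with index $q$ satisfies $Z^q$. So $x$ satisfies $Z^\iota$.
\end{proof}

\begin{lemma}\label{lem:modal}
If $\delta$ is a flat formula over $\mathit{St}$ that nests intersections at most $d$ deep, then $\vdash\Ag_\delta^\flat(\delta)$.
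\end{lemma}
\begin{proof}
Use the notation of Lemma~\ref{lem:gate}, and put $\sigma=[\bar\delta/\bar Z]$ and $\eta=\bigvee_j(\eta_j\wedge\neg Z_j)$. By (a) and \ax{Hom} we have $\vdash\neg\eta\sigma$. Let
\[
\gamma=\Diamond(\text{true})\wedge\neg\Diamond(\text{some vertex satisfies }\eta)\wedge\big(Z_1\to\Diamond(\text{the root satisfies }\delta)\big).
\]
Each conjunct of $\gamma^\flat\sigma$ is derivable by Lemma~\ref{lem:ex}. For the first, $G(\#)$ is a single vertex. For the second, a homomorphism sends a vertex that satisfies $\eta$ under the pulled-back labels to a world that satisfies $\eta$. For the third, every witness graph of $\delta$ is a labelled $G(w)$. The formula $\neg E_\top(\bot)$ is arena-valid, so Lemma~\ref{lem:oneway} and replacement of equivalents give $\vdash\neg E^\flat_\top(\neg\gamma^\flat\sigma)$.

It now suffices to show that $\neg E_\top(\neg\gamma)\to\Ag_\delta(Z_1)$ is arena-valid. Let $\gamma$ hold at $\pi(x)$ for every vertex $x$ of $\T_u$. By the first two conjuncts and (b), $\delta\to Z_1$ holds throughout $\T_u$. By the third, a vertex that satisfies $Z_1$ satisfies $\delta$ in one of the copies attached to it, and hence in $\T_u$.
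\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
Let $\chi$ be a formula over the fixed atomic programs that has no atomic propositions and nests intersections at most $d$ deep. Then $\Ag^\flat_\chi(\chi)$ is derivable in $\Delta$.
\end{lemma}
\begin{proof}
We use induction on $\chi$. Throughout, arena-valid formulae are turned into derivable ones by Lemma~\ref{lem:oneway} and \ax{Sub}. If $\chi$ is a variable or a constant, then $\Ag_\chi(\chi)$ is arena-valid.

Let $\chi=\delta[\psi_1/X_1,\dots,\psi_k/X_k]$ with fresh $X_j$, where $\delta$ is $\neg X_1$, $X_1\vee X_2$, $X_1\wedge X_2$ or a flat formula. Then $\vdash\Ag_\delta^\flat(\delta)$, by arena-validity in the Boolean cases and by Lemma~\ref{lem:modal} otherwise. The formula
\[
\bigwedge_j\Ag_{\psi_j}(X_j)\wedge\Ag_\delta(Z)\to\Ag_\chi(Z)
\]
is arena-valid. Substitute $\psi_j$ for $X_j$ and $\chi$ for $Z$ in its translation, and use the induction hypothesis.

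Let $\chi=\mu X.\psi$. The induction hypothesis is $\vdash\Ag^\flat_\psi(\psi)$, with $X$ free. We derive the two halves of $\Ag_\chi^\flat(\chi)$.

First, $\Ag_\psi(X)\to\neg E_\chi(\neg X)$ is arena-valid. Its premise says that $X$ is a fixpoint of $\psi$ in $\T_u$, and its conclusion says that $X$ contains the least one. Substitute $\chi$ for $X$ in the translation and in the induction hypothesis. From \ax{Fix}, \ax{Mon} and \ax{Park} we have $\vdash\psi[\chi/X]\leftrightarrow\chi$. So the premise becomes derivable, and $\vdash\neg E^\flat_\chi(\neg\chi)$.

Second, $\Ag_\psi(Z)\wedge E_{\neg\chi}(Z)\to E_{\neg\chi}(X)$ is arena-valid. Indeed, if $\sem X\subseteq\sem\chi$ in $\T_u$, then $\sem\psi\subseteq\sem\chi$ there. Substituting $\psi$ for $Z$ gives
\begin{equation}\label{eq:premise}
\vdash E^\flat_{\neg\chi}(\psi)\to E^\flat_{\neg\chi}(X).
\end{equation}
By Lemma~\ref{lem:E}, the formula $E^\flat_{\neg\chi}(X)$ is $\{X\}$-continuous. Since $X$ is not free in $\chi$, it occurs freely only as the displayed argument. So \ax{Scott} yields $\vdash E^\flat_{\neg\chi}(\chi)\to E^\flat_{\neg\chi}(\bot)$. As $\neg E_{\neg\chi}(\bot)$ is arena-valid, we get $\vdash\neg E^\flat_{\neg\chi}(\chi)$.
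\end{proof}

\begin{theorem}\label{thm:main}
Over every vocabulary, with or without converse, a \mupdl{} formula is valid if and only if it is derivable in $\Delta$.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:sound}. Let $\varphi$ be valid. Replacing its atomic propositions by fresh variables preserves validity, and \ax{Sub} undoes the replacement. So assume that it has none, and choose the atomic programs and $d$ to fit $\varphi$.

Every $\T_u$ is a Kripke structure, so its root satisfies $\varphi$. Hence $\Ag_\varphi(Z)\to Z$ is arena-valid. Lemma~\ref{lem:oneway} and \ax{Sub} give $\vdash\Ag_\varphi^\flat(\varphi)\to\varphi$, and Lemma~\ref{lem:truth} gives $\vdash\varphi$.
\end{proof}

We turn to infinite sets of premises. The \emph{coinductive} formulae are given by
\[
\gamma::=p\mid\neg p\mid X\mid\top\mid\bot\mid\gamma\vee\gamma\mid\gamma\wedge\gamma\mid\dia\alpha\gamma\mid[\beta]\gamma\mid\nu X.\gamma .
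\]
Here $\alpha$ is built from steps and tests $\gamma?$ without iteration, and $\beta$ is built from steps and tests $(\neg\gamma)?$ with all operators. By induction, every formula without iteration, variables and $\mu$ is equivalent to a coinductive one, and so is its negation. The next statement therefore covers all consequences in the logic of \cite{BKL16}. The derivations may pass through formulae outside that fragment.

\begin{corollary}\label{cor:strong}
Suppose that $\neg\varphi$ and all members of $\Phi$ are equivalent to coinductive formulae. Then $\Phi\models\varphi$ if and only if $\Phi\vdash\varphi$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} it suffices to show that the coinductive fragment is compact. By the usual ultraproduct argument, this follows if the ultraproduct of the sets defined by $\gamma$ in a family of structures is always contained in the set defined by $\gamma$ in their ultraproduct.

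We show this by induction on $\gamma$. Ultraproducts commute with the Boolean operations, with preimages, and with all program operators other than iteration. So the ultraproduct of the relations $\alpha$ is contained in $\alpha$. For $\beta$ the reverse inclusion holds, because an ultraproduct of reflexive transitive relations is reflexive and transitive. This settles the modalities. For $\nu X.\gamma$, the ultraproduct of the greatest fixpoints is a postfixed point of $\gamma$, by the induction hypothesis.
\end{proof}

\section{The Role of Scott Induction}

\subsection{With Converse}

If converse is available, then every program $\gamma$ has a converse $\gamma^-$, obtained by reversing compositions and steps. This lets us look at an arena from any of its vertices.

\begin{lemma}\label{lem:reroot}
In the logic with converse, let $\alpha$ be flat and let $Y$ be a variable. Write $\partial\alpha(x,z,y)$ if some witness graph of $\alpha$, built with exactly one use of the test $Y?$, has a homomorphism that sends the source to $x$, the target to $y$ and the vertex of that test to $z$. The homomorphism need not respect the label $Y$. Then, for a new variable $Y'$, some primitive formula defines the set of all $z$ such that $\partial\alpha(x,z,y)$ for some $x\in\sem{Y'}$ and some $y$.
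\end{lemma}
\begin{proof}
A \emph{context} is a primitive program or a relation $\varphi\times\psi$ with $\varphi,\psi$ primitive. Contexts are closed under composition and intersection with primitive programs $\gamma$, because
\[
\gamma;(\varphi\times\psi)=\dia\gamma\varphi\times\psi,\qquad
(\varphi\times\psi);\gamma=\varphi\times\dia{\gamma^-}\psi,\qquad
(\varphi\times\psi)\cap\gamma=\varphi?;\gamma;\psi?.
\]
For each context $\kappa$ we define a primitive formula $I(\alpha,\kappa)$ for the set of all $z$ with $\partial\alpha(x,z,y)$ for some $(x,y)\in\kappa$. Let $I(Y?,\kappa)$ be $\dia{\kappa\lp}\top$ if $\kappa$ is a program, and $\varphi\wedge\psi$ if $\kappa=\varphi\times\psi$. For steps and other tests take $\bot$. Writing $\gamma_0$ for $\gamma[\bot/Y]$, put
\begin{align*}
I(\beta\cup\gamma,\kappa)&=I(\beta,\kappa)\vee I(\gamma,\kappa),\\
I(\beta;\gamma,\kappa)&=I(\beta,\kappa;\gamma_0^-)\vee I(\gamma,\beta_0^-;\kappa),\\
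I(\beta\cap\gamma,\kappa)&=I(\beta,\kappa\cap\gamma_0)\vee I(\gamma,\kappa\cap\beta_0),\\
I(\beta^*,\kappa)&=I(\beta,(\beta_0^-)^*;\kappa;(\beta_0^-)^*).
\end{align*}
Each clause selects the part of the witness graph that contains the test and moves the rest into the context. The required formula is $I(\alpha,Y'\times\top)$.
\end{proof}

\begin{theorem}\label{thm:converse}
In the logic with converse, every valid formula is derivable in $\Delta_0$.
\end{theorem}
\begin{proof}
Section~\ref{sec:complete} uses \ax{Scott} only to pass from \eqref{eq:premise} to $\vdash\neg E^\flat_{\neg\chi}(\chi)$. We justify this step in the Lindenbaum algebra of $\Delta_0$. Write $E$ for $E^\flat_{\neg\chi}$, and keep the names $f_{qr}$ for the translations of the maps in \eqref{eq:system}.

For the moment, treat $c_{qr}$ and $\bar g$ as variables. By the form of $\theta_{qr}$ and the proof of Lemma~\ref{lem:flat}, whenever $\theta^\flat_{qr}$ holds it has a witness that uses $Y?$ exactly once. So $f_{qr}(Y)$ is the preimage of $Y$ under a relation that does not depend on $Y$. By Lemma~\ref{lem:reroot}, the image of $Y'$ under this relation is defined by a primitive formula $f^-_{qr}(Y')$, which includes the disjunct $c_{qr}\wedge Y'$. Thus $Y'\wedge f_{qr}(Y)$ holds nowhere iff $f^-_{qr}(Y')\wedge Y$ holds nowhere. By Lemma~\ref{lem:ex}, for all elements $P,P'$ of the algebra,
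\begin{equation}\label{eq:conj}
P'\wedge f_{qr}(P)=0\quad\Longleftrightarrow\quad f^-_{qr}(P')\wedge P=0.
\end{equation}

Let $(R_q)$ be the least tuple with $R_{q_0}=1$ and $f^-_{qr}(R_q)\le R_r$ for all $q,r$. Let $R$ be the join of the $R_q$ for final $q$. We claim that $E(P)=0$ iff $P\le\neg R$.

If $P\le\neg R$, then by \eqref{eq:conj} the tuple $(\neg R_q)$ is a prefixed point of \eqref{eq:system} with $Z=P$. So $E(P)\le\neg R_{q_0}=0$. Conversely, let the least solution $(Y_q)$ for $Z=P$ have $Y_{q_0}=0$. By \eqref{eq:conj}, the tuple $(\neg Y_q)$ satisfies the requirements on $(R_q)$. So $R_q\le\neg Y_q\le\neg P$ for final $q$.

Now substitute $\neg R$ for $X$ in \eqref{eq:premise}. This gives $E(\psi[\neg R/X])\le E(\neg R)=0$, so $\psi[\neg R/X]\le\neg R$. By \ax{Park} we have $\chi\le\neg R$, and hence $E(\chi)=0$.
\end{proof}

\subsection{Without Converse}\label{sec:without}

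In this subsection there is no converse. We give an interpretation that is sound for $\Delta_0$ and refutes the formula $\mathit{Sq}$ of Example~\ref{ex:square}. As in many modal incompleteness proofs, it is built from finite and cofinite sets.

A \emph{square} in a graph is a cycle $x_0\xrightarrow{a_0}x_1\xrightarrow{a_1}x_2\xrightarrow{a_2}x_3\xrightarrow{a_3}x_0$. Write $x_1\leadsto x_3$ if some such square has the chord $x_2\xrightarrow{c}x_0$. Write $x_3\leadsto x_1$ if some such square has the chord $x_0\xrightarrow{b}x_2$.

A \emph{colour} consists of a \emph{phase} in $\mathbb Z_4$ and a \emph{level} in $\mathbb N\cup\{\infty\}$. A colouring of the vertices of a graph is \emph{legal} if the following hold.
\begin{itemize}
\item Every $a_i$-edge leads from phase $i$ to phase $i+1$, every $b$-edge from $0$ to $2$, and every $c$-edge from $2$ to $0$. There are no other edges.
\item If $x\leadsto y$, then $x$ has level $\infty$ or a greater level than $y$.
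\end{itemize}

\begin{lemma}\label{lem:root}
In a legally coloured witness graph of a flat formula, no $\leadsto$-edge enters the root, and no infinite $\leadsto$-path starts there.
\end{lemma}
\begin{proof}
All paths and cycles are directed. We first show that every witness graph of a flat program, with source $s$ and target $t$, has an acyclic partial \emph{parent} function on its vertices such that:
\begin{enumerate}
\item no vertex on a simple path from $s$ to $t$ has a parent;
\item every simple cycle has a vertex, its \emph{head}, which is the parent of all its other vertices;
\item if $s\ne t$, there is no path from $t$ to $s$.
\end{enumerate}
A path from $s$ to $t$ always exists, so $s$ and $t$ have no parents.

The claim is clear for single vertices and edges. In a composition, every simple cycle lies in one part, and the union of the parent functions works. The same holds for an intersection of two graphs whose source and target are distinct. Indeed, a simple cycle through both parts would contain a path from $t$ to $s$ within one of them.

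In any other intersection, source and target are merged in each part, and the parts are then joined at that single vertex. By (3), the only new simple cycles come from simple paths from $s$ to $t$. Give their inner vertices the merged vertex as parent. This is possible by (1), and the function stays acyclic because the merged vertex has no parent.

Let $x\leadsto y$. The square witnessing this has four different phases, so it is a simple cycle. Its vertices other than $y$ form a triangle with the chord. One of these three is the head of neither cycle, so both cycles have the same head. Hence $y$ is not the head of the square. In particular $y$ has a parent and is not the root.

Now let $z_0\leadsto z_1\leadsto\cdots$ start at the root. We show that $z_n$ is the head of the square witnessing $z_n\leadsto z_{n+1}$, and hence the parent of $z_{n+1}$. This holds for $z_0$, which has no parent. If it first failed for some $n>0$, the head would be the parent $z_{n-1}$ of $z_n$. But $z_{n-1}$ has the phase of $z_{n+1}$, so the head would be $z_{n+1}$, which we have excluded. Since the parent function is acyclic, the path is finite.
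\end{proof}

Let $\Omega=\mathbb Z_4\times\mathbb N$ be the set of colours of finite level. Call $P\subseteq\Omega$ \emph{tame} if it is finite or cofinite in each phase. For any $P\subseteq\Omega$, let $P^+$ be $P$ together with the colours $(i,\infty)$ for those phases $i$ in which $P$ is cofinite.

Let $\delta(X_1,\dots,X_k)$ be flat, let $I\subseteq\{1,\dots,k\}$, and let $P_1,\dots,P_k\subseteq\Omega$. Consider the witness graphs of $\delta$ whose root has exactly the labels $X_j$ with $j\in I$. Consider their legal colourings in which every other vertex with a label $X_j$ has a colour in $P_j^+$. Let $R_I(\bar P)$ be the set of colours in $\Omega$ that the root can receive, and put
\[
\delta^\circ(\bar P)=\bigcup_I\Big(R_I(\bar P)\cap\bigcap_{j\in I}P_j\Big).
\]
The set $R_I(\bar P)$ is monotone in $\bar P$. By Lemma~\ref{lem:root}, raising the level of the root preserves legality. So $R_I(\bar P)$ is always tame.

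For a valuation $v$ of the variables in $2^\Omega$, define $\varphi^v\subseteq\Omega$ as follows. Atomic propositions are empty, the Boolean connectives are the set operations, and $\mu$ is the least fixpoint in $2^\Omega$. Write a diamond formula as $\delta(\bar\psi)$, where the flat $\delta$ has a separate variable for each outermost test and for the argument. Its value is $\delta^\circ(\bar\psi^v)$.

\begin{lemma}\label{lem:tame}
If all values of $v$ are tame, then $\varphi^v$ is tame for every formula $\varphi$.
\end{lemma}
\begin{proof}
For arbitrary $v$ and a set $J$ of variables we define tame sets $U_\varphi(J,v)$. Let $U_X(J,v)$ be $\Omega$ if $X\in J$, and $\emptyset$ otherwise. Treat atomic propositions and Boolean connectives as above, and put
\begin{align*}
U_{\delta(\bar\psi)}(J,v)&=\bigcup_I\Big(R_I(\bar\psi^v)\cap\bigcap_{j\in I}U_{\psi_j}(J,v)\Big),\\
U_{\mu X.\psi}(J,v)&=U_\psi\big(J\setminus\{X\},\,v[X\mapsto(\mu X.\psi)^v]\big).
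\end{align*}
By induction, adding $X$ to $J$ or enlarging $v(X)$ can only enlarge $U_\varphi$ if $X$ occurs only positively in $\varphi$, and can only shrink it if $X$ occurs only negatively.

For $k\in\Omega$ let $J_k=\{X\mid k\in v(X)\}$. We show by induction that $k\in\varphi^v$ iff $k\in U_\varphi(J_k,v)$. Only $\varphi=\mu X.\psi$ needs an argument. Let $P=\varphi^v$ and $P'=\{k\mid k\in U_\varphi(J_k,v)\}$. Monotonicity in $J$ and the induction hypothesis give $P'\subseteq\psi^{v[X\mapsto P]}=P$. If some $k\notin P'$ were in $\psi^{v[X\mapsto P']}$, then
\[
k\in U_\psi(J_k\setminus\{X\},v[X\mapsto P'])\subseteq U_\psi(J_k\setminus\{X\},v[X\mapsto P]),
\]
which means $k\in P'$. So $P'$ is a prefixed point, and $P'=P$.

Only finitely many variables matter for $\varphi$. If their values are tame, then $J_k$, restricted to them, is eventually constant in each phase. Hence $\varphi^v$ is tame.
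\end{proof}

\begin{lemma}\label{lem:base}
If $\varphi$ is valid and contains no $\mu$, and all values of $v$ are tame, then $\varphi^v=\Omega$.
\end{lemma}
\begin{proof}
Start with one world of each colour. Repeatedly attach, at every new world, a fresh copy of every finite, rooted, legally coloured graph whose root has the colour of that world. A square and its chords always lie in a single copy, so the resulting structure $\mathfrak A$ is legally coloured. Let $X$ hold at the worlds with a colour in $v(X)^+$, and let atomic propositions be false.

We show that every $\psi$ without $\mu$ holds exactly at the worlds with a colour in $(\psi^v)^+$. This implies the lemma. The Boolean cases hold because $P\mapsto P^+$ is a Boolean homomorphism on tame sets.

Consider $\delta(\bar\psi)$ and put $P_j=\psi_j^v$. These sets are tame by Lemma~\ref{lem:tame}. Call a colouring of a witness graph of $\delta$ \emph{good} if it is legal and gives every vertex labelled $X_j$ a colour in $P_j^+$. Legal colourings pull back along homomorphisms, and all legally coloured graphs have been attached. So a world satisfies $\delta(\bar\psi)$ iff its colour is the root colour of a good colouring. For finite levels this is the definition of $\delta^\circ(\bar P)$. It remains to show that $(i,\infty)$ is such a root colour iff $(i,m)$ is one for almost all $m$.

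Choose $n$ such that, in each phase, membership in each $P_j^+$ is constant from level $n$ on. A root of level $m\ge n$ can be raised to any higher level, including $\infty$. This proves one direction.

Conversely, take a good colouring whose root has level $\infty$, and increase $n$ beyond all finite levels that it uses. Give each vertex of level $\infty$ that is $\leadsto$-reachable from the root the level $n+r$, where $r$ is the length of a longest $\leadsto$-path from that vertex. This is finite by Lemma~\ref{lem:root}. The colouring stays good. Indeed, every $\leadsto$-edge that leaves a changed vertex now descends, and every $\leadsto$-edge into a changed vertex from an unchanged one starts at level $\infty$. The root now has a finite level of at least $n$, and can be raised to any higher one.
\end{proof}

\begin{theorem}\label{thm:incomplete}
In the logic without converse, over any vocabulary with at least six atomic programs, the valid formula $\mathit{Sq}$ is not derivable in $\Delta_0$. This remains so if all valid formulae without $\mu$ are added as axioms.
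\end{theorem}
\begin{proof}
We claim that every derivable formula has value $\Omega$ under all tame valuations. For \ax{Hom} and the added axioms this is Lemma~\ref{lem:base}. The interpretation is compositional and monotone in positive variables, and it reads $\mu$ as the least fixpoint. This covers tautologies, \ax{Fix}, \ax{MP}, \ax{Mon} and \ax{Park}. The rule \ax{Sub} is covered by Lemma~\ref{lem:tame}.

The value of $Q(\top)$ contains $(0,0)$, since the vertices of phases $1$ and $3$ in its witness graph can be given level $\infty$.

On the other hand, let $P\subseteq\Omega$ be a postfixed point of $F_1(F_3(X))$. All its members have phase $1$. The witness graphs of $F_1$ and $F_3$ have a $\leadsto$-edge from the root to the tested vertex. So $(1,m)\in P$ requires a colour $(3,m')$ with $m'<m$ in the value of $F_3$ at $P$. This in turn requires $(1,m'')\in P$ with $m''<m'$. Hence $P$ is empty, and so is the value of $\dia{a_0}\nu X.F_1(F_3(X))$. Thus $(0,0)$ is not in the value of $\mathit{Sq}$.
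\end{proof}

\section{Conclusion}

Completeness extends from iteration-free PDL with Intersection to the logic with unrestricted iteration and nested fixpoints. Trees of arenas remain the right models. What changes is that the truth lemma for them becomes a formula, which is derived with the help of Walukiewicz's theorem. The resulting calculus needs only the homomorphism axioms about programs. Kozen's two principles suffice for the fixpoints when converse is present. Without converse they do not, and Scott induction closes the gap.

Two questions remain open here. One is whether finitely many valid schemes can replace \ax{Scott} in the logic without converse. The other concerns the length of derivations, for which our use of MSO types gives no useful bound.

\end{document}
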